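\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,dsfont,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\bs}{\boldsymbol}
\newcommand{\cl}{\mathcal}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Ball}{\mathbb B}
\newcommand{\one}{\mathds 1}
\newcommand{\risk}{\mathcal R}
\newcommand{\Pz}{\mathcal P_0}
\newcommand{\that}{\widehat{\bs\theta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\CVP}{\mathrm{CVP}}

\title{The exact trade-off between bits, samples and risk\\ in high-dimensional quantized compressive k-means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In quantized compressive learning, every node of a sensor network turns one data sample into a binary contribution, and a server learns a model from the aggregate. For k-means with $K$ clusters in dimension $d$, the available guarantees use contributions of at least order $Kd$ bits, and they contain a modeling bias that does not vanish.

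We determine the trade-off between the number $b$ of bits per contribution, the number $n$ of samples and the risk, for arbitrary distributions on the unit ball, when $d$ exceeds every power of $K$. For $b=O(\log K)$ and up to a factor $K^{o(1)}$, the excess risk $\rho$ and the approximation factor $1/(1-\rho)$ both cost
$$n=d\,\max_{0\le s\le1}K^{1+s}\,2^{-b\rho s(1+s)/(1+\rho s)}$$
samples. In particular, with slightly more than $Kd$ samples and $b\ge\log_2K$, the minimax excess risk is asymptotically $(\log_2K)/b$. The upper bound comes from an additive sketch and a geometric property that we call cone visibility. The lower bound holds for all non-interactive schemes. We also show that, in every dimension, $O(Kd)$ contributions of $O(\log K)$ bits give any fixed accuracy.
\end{abstract}

\begin{IEEEkeywords}
Compressive learning, quantization, k-means, distributed estimation, hypercontractivity.
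\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

When data are collected by many small devices, moving them to the place where learning happens can cost more than the learning itself. \emph{Compressive learning} (CL)~\cite{gribonval,keriven} suits this situation. Each sample $\bs x_i\in\R^d$ is mapped to a feature vector $\Phi(\bs x_i)$, without any knowledge of the other samples, and only the average of these contributions, the \emph{sketch}, is kept for training.

Schellekens and Jacques~\cite{qckm,acl} observed that the sensors need not use the same feature map as the learner. In their \emph{asymmetric} CL (ACL) scheme, a sensor transmits only the signs of $m$ dithered complex Fourier features, that is, $b=2m$ bits. In~\cite{acl} they bound the resulting excess risk, and they compare schemes experimentally at an equal number of bits per contribution. They leave the tightness of their bound open, and point out that other distributed methods might do better in the same network.

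Behind this comparison lies a question that involves no particular feature map. If $n$ sensors each hold one sample and each send $b$ bits, once and without feedback, how well can the server learn? We answer it for k-means in high dimension. For $0<\rho<1$, set
\begin{equation}
\label{eq:Gamma}
\chi_\rho(s):=\frac{\rho s(1+s)}{1+\rho s},\qquad
\Gamma_\rho(K,b):=\max_{0\le s\le1}K^{1+s}\,2^{-b\chi_\rho(s)}.
\end{equation}
For data in the unit ball and $b=O(\log K)$, the best worst-case excess risk crosses the level $\rho$ at
$$n=K^{o(1)}\,d\,\Gamma_\rho(K,b).$$
The best approximation factor crosses $1/(1-\rho)$ at the same place. No mixture model and no separation between clusters is assumed.

The formula is simplest when $n$ is close to $Kd$, so that the whole network transmits barely more than a description of the centroids. For $b>\log_2K$ it then reads
\begin{equation}
\label{eq:law}
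\text{excess risk}\simeq\frac{\log_2K}{b},\qquad
\text{approximation factor}\simeq\frac{b}{b-\log_2K},
\end{equation}
and for smaller $b$ no finite factor is possible. At the other end, one bit per sensor gives any fixed accuracy with about $K^2d$ samples, and no nontrivial guarantee with $K^{1.99}d$. As an example, a factor $2$ costs $K^2d$ samples with one bit, $K^{4/3}d$ samples with $\log_2K$ bits, and $Kd$ samples with $2\log_2K$ bits.

Our sketch reads a contribution differently from ACL. Instead of averaging its bits separately, the server treats the whole word as an address, or \emph{tag}, which selects an accumulator. The learned centroids are signed combinations of these accumulators. By convex duality, a centroid can only be missed if the tags carry almost no information on some direction in which a cone contains part of a cluster. This reduces the analysis of all distributions to a computation with one direction and two Gaussian variables.

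\emph{Remark:} Our sharp upper bound also uses a number of sensors that is polynomial in $K$ and independent of $d$. This is why the exact trade-off is established for $\ln d/\ln K\to\infty$. In lower dimension we prove the second formula of~\eqref{eq:law} for a relaxed risk, and within a factor less than $4$ for the k-means risk itself.

\textbf{Contributions:}
Sec.~\ref{sec:background} sets up the problem. In Sec.~\ref{sec:generic} we introduce the Cone Visibility Property (CVP) and show that any tag satisfying it yields a distribution-free k-means guarantee.

Sec.~\ref{sec:cvp} proves the CVP for two tags. The first is made of the binary periodic features of ACL, and attains~\eqref{eq:law} up to a constant factor in $b$. The second attains~\eqref{eq:Gamma} for every $b\ge1$ (Thm.~\ref{thm:upper}).

Sec.~\ref{sec:lower} proves the matching lower bound (Thm.~\ref{thm:lower}) and deduces the exact trade-off (Cor.~\ref{cor:main}). Sec.~\ref{sec:anydim} treats arbitrary dimensions (Thm.~\ref{thm:anydim}), and Sec.~\ref{sec:conclusion} lists what remains open.

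\section{Background and problem statement}
\label{sec:background}

\begin{table}[t]
\centering
\begin{tabular}{ll}
\textbf{Symbol}&\textbf{Meaning}\\
\toprule
$n,\ d,\ K$&Numbers of sensors, dimensions and centroids.\\
$b,\ N=2^b$&Bits per contribution, number of possible messages.\\
$\risk(\bs\theta),\ \risk^*$&k-means risk under $\Pz$, and its minimum.\\
$\rho$&Target excess risk; the target factor is $1/(1-\rho)$.\\
$\epsilon,\ \eta$&Small fixed tolerances.\\
$\tau_\sigma,\ T$&Tag with seed $\sigma$, and test (Sec.~\ref{sec:generic}).
\end{tabular}
\caption{Recurring symbols.}
\label{tab:symbols}
\end{table}

\textbf{Notations and definitions:}
Table~\ref{tab:symbols} collects the recurring symbols. We write $\|\cdot\|$ for the Euclidean norm, $\Ball$ for the unit ball of $\R^d$, and $\varphi$ for the density of $\cl N(\bs0,\bs I_d)$. Throughout, $K\ge2$, $b\ge1$ is an integer, and $N=2^b$. All sets and maps are measurable, and information is measured in nats. The symbols $\lesssim$ and $\gtrsim$ hide positive factors depending only on $\rho$ and $\eta$.

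\subsection{Statistical learning for k-means}

The samples $\bs x_1,\dots,\bs x_n$ are drawn independently from an unknown distribution $\Pz$ on $\Ball$. The risk of a family of centroids $\bs\theta=(\bs c_1,\dots,\bs c_K)$ is
$$\risk(\bs\theta):=\E_{\bs x\sim\Pz}\min_k\|\bs x-\bs c_k\|^2,$$
and $\risk^*$ is its minimum. Projecting the centroids onto $\Ball$ never increases the risk. Placing them all at the origin gives risk at most $1$, which is therefore the trivial level.

\subsection{Quantized compressive learning}

Let $f$ be a $2\pi$-periodic function with Fourier coefficients $F_k$. \emph{Random periodic features}~\cite{boufounos,acl} are the values $f(\bs\omega_l^\top\bs x+\xi_l)$, $1\le l\le m$, for random frequencies $\bs\omega_l$ and dithers $\xi_l$ uniform on $[0,2\pi)$. ACL averages these features over the dataset, and fits to the average the Fourier sketch of a mixture of $K$ Dirac masses.

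The excess risk bound of~\cite{acl} is a sum of three terms: a sampling error, a quantization error of order $(d/m)^{1/4}$ up to logarithms and problem-dependent factors, and a distance from $\Pz$ to the set of such mixtures. It presupposes a lower restricted isometry property, which requires $m$ to be at least of order $Kd$ and is proved in~\cite{gribonval2} for separated centroids.

\subsection{Learning from $b$-bit contributions}

\begin{definition}[$b$-bit scheme]
A $b$-bit scheme uses a random seed, independent of the data and known to all parties. The seed determines maps $Q_1,\dots,Q_n:\Ball\to\{0,\dots,N-1\}$. Sensor $i$ sends $Q_i(\bs x_i)$, and the server computes $K$ centroids $\that$ from the seed and the $n$ messages.
\end{definition}

Private randomness can be included in the seed, and quantized ACL is a scheme with $b=2m$. The \emph{minimax excess risk} is
$$\cl E(n,b,K,d):=\inf_{\text{schemes}}\ \sup_{\Pz}\ \big(\E\,\risk(\that)-\risk^*\big),$$
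where the expectation is over the data and the seed. We also consider multiplicative guarantees $\E\,\risk(\that)\le\alpha\risk^*+\epsilon$. Our upper bounds give both kinds at once, because
\begin{equation}
\label{eq:both}
\min\{1,\risk^*/(1-\rho)\}\le\risk^*+\rho.
\end{equation}

\textbf{Previous work:}
Minimax rates under bit constraints are known for many parametric estimation problems~\cite{zhang,han}. Work on distributed clustering mostly concerns sites that hold many points and may interact~\cite{chen,cohenaddad}. Chen and Yang~\cite{chenyang} study two-component mixtures with one bit per coordinate.

The closest algorithms come from local differential privacy. Chang \emph{et al.}~\cite{chang} solve k-means in one round with an approximation factor arbitrarily close to the non-private one. In our normalization they use $K^{O(1)}d$ samples up to logarithms, with an exponent depending on the accuracy; see also~\cite{chaturvedi}. We borrow from these works the accumulation of vector sums in buckets, and the idea of finding the partition through a random map with $O(\log K)$ outputs. We know of no earlier result that determines the trade-off between $b$, $n$ and the k-means risk.

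Several of our tools are classical. The optimal tag is the Poisson representation of a Gaussian channel~\cite{li}, a relative of the ball carving of~\cite{andoniindyk}, followed by random binning~\cite{wynerziv}. Analyzing linear estimators by duality is standard~\cite{donoho}. Hypercontractivity has long been used to bound information~\cite{ahlswede}, and it gives sharp trade-offs for hashing-based near neighbor search~\cite{alrw}. Finally, the threshold $b\rho=\log_2K$ has a counterpart in identification from compressed data~\cite{tuncel}.

\section{A generic guarantee for tagged sketches}
\label{sec:generic}

In this section and the next, $\rho,\eta\in(0,1)$ are fixed and $\lambda:=\sqrt{\rho/(1-\rho)}$.

\subsection{The cone visibility property}

A \emph{tag} is a map $\tau_\sigma:\Ball\to\{0,\dots,N-1\}$ indexed by a random seed $\sigma$. A \emph{test} is a real function $T(\sigma,\ell)$ with $T(\sigma,0)=0$; the value $0$ will serve as an erasure symbol. We abbreviate $T[\bs x]:=T(\sigma,\tau_\sigma(\bs x))$. For $\bs x\sim\Pz$ independent of $\sigma$, let
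$$\|T\|^2:=\E\,T[\bs x]^2,\qquad \bs\mu(T):=\E\big(T[\bs x]\,\bs x\big).$$
We will see that about $d\|T\|^2$ messages suffice to estimate $\bs\mu(T)$. We thus need tests of small norm for which $\bs\mu(T)$ is close to a centroid.

For a unit vector $\bs v$ and a point $\bs o$ orthogonal to $\bs v$, define the truncated cone
$$\cl K(\bs o,\bs v):=\big\{\bs x\in\Ball:\ \ip{\bs v}{\bs x}\ge\max(\eta,\sqrt\rho\,\|\bs x-\bs o\|)\big\}.$$

\begin{definition}[CVP]
Given $B\ge1$, a tag satisfies the $\CVP(B)$ if, for every $\Pz$ and every cone with $\Pz(\cl K(\bs o,\bs v))\ge\eta^2/K$, there is a test with $\|T\|^2\le B$ and $\ip{\bs v}{\bs\mu(T)}\ge1$.
\end{definition}

The CVP controls only one coordinate of $\bs\mu(T)$. The next lemma shows that this is enough.

\begin{lemma}[Centroids can be reached]
\label{lem:dual}
Assume the $\CVP(B)$. Let $\Pz(A)\ge\eta/K$, $\bs c:=\E[\bs x\,|\,A]$ and $D:=\E[\|\bs x-\bs c\|^2\,|\,A]$. Then some test satisfies $\|T\|^2\le B$ and
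$$\|\bs\mu(T)-\bs c\|\le\lambda\sqrt D+2\eta.$$
\end{lemma}

\begin{proof}
The set $\cl V:=\{\bs\mu(T):\|T\|^2\le B\}$ is the image of a Hilbert ball under a bounded linear map. It is thus a compact convex subset of $\R^d$ containing $\bs0$. Suppose that its distance $\Delta$ to $\bs c$ exceeds $\lambda\sqrt D+2\eta$. Then there is a unit vector $\bs v$ with
$$\ip{\bs v}{\bs c}=\Delta+\max_{\bs\mu\in\cl V}\ip{\bs v}{\bs\mu}.$$
Hence $\ip{\bs v}{\bs c}\ge\Delta$, and the maximum is smaller than $1$.

Let $\bs\Pi$ be the projector onto $\bs v^\perp$, let $\bs o:=\bs\Pi\bs c$, and let $Y:=\ip{\bs v}{\bs x}-\lambda\|\bs\Pi\bs x-\bs o\|$. We have $Y\le1$ and $\E[Y|A]\ge\Delta-\lambda\sqrt D>2\eta$, so $\Prob(Y\ge\eta\,|\,A)\ge\eta$. If $Y\ge\eta$, then $\ip{\bs v}{\bs x}\ge\eta$ and $(1-\rho)\ip{\bs v}{\bs x}^2\ge\rho\|\bs\Pi\bs x-\bs o\|^2$, so that $\bs x\in\cl K(\bs o,\bs v)$. This cone therefore has mass at least $\eta^2/K$. The CVP gives $\bs\mu\in\cl V$ with $\ip{\bs v}{\bs\mu}\ge1$, a contradiction.
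\end{proof}

\subsection{The sketch and its decoder}

A \emph{gate} is the one-bit measurement
$$G(\bs x):=\one\big\{\ip{\bs g}{\bs x}+g_0\sqrt{1-\|\bs x\|^2}>0\big\},\qquad(\bs g,g_0)\sim\cl N(\bs0,\bs I_{d+1}).$$
Rotation invariance and the symmetry $(\bs g,g_0)\mapsto-(\bs g,g_0)$ give
\begin{equation}
\label{eq:gate}
\E\big[\sqrt{2\pi}\,G(\bs x)\bs g\big]=\bs x,\qquad \E\big\|\sqrt{2\pi}\,G(\bs x)\bs g\big\|^2=\pi d.
\end{equation}
For $U\subset\Ball$ we write $\bs M(U):=\int_U\bs x\,\mathrm d\Pz$.

\textbf{Main sensors:}
Draw $S:=\lceil B/\eta\rceil$ independent seeds $\sigma_1,\dots,\sigma_S$. They define the \emph{tag cells} $U_{j\ell}:=\{\tau_{\sigma_j}=\ell\}$, for $\ell\ne0$. Each of $n_1\ge4dS$ main sensors has its own uniform index $j_i\in\{1,\dots,S\}$ and its own gate $G_i$. It sends the $b$-bit word
$$\ell_i:=G_i(\bs x_i)\cdot\tau_{\sigma_{j_i}}(\bs x_i).$$
The server keeps only the accumulators
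$$\bs z_{j\ell}:=\frac{\sqrt{2\pi}}{n_1}\sum_{i=1}^{n_1}\one\{j_i=j,\ \ell_i=\ell\}\,\bs g_i,\qquad\ell\neq0.$$
They form an additive sketch whose size does not depend on $n_1$. For weights $\bs w=(w_{j\ell})$, put
$$\bs z(\bs w):=\sum_{j,\ell}w_{j\ell}\bs z_{j\ell},\qquad
\bar{\bs z}(\bs w):=\frac1S\sum_{j,\ell}w_{j\ell}\bs M(U_{j\ell}),\qquad
V(\bs w):=\frac1S\sum_{j,\ell}w_{j\ell}^2\,\Pz(U_{j\ell}).$$
Given the seeds $\sigma_j$, the vector $\bs z(\bs w)$ is an average of $n_1$ i.i.d.\ terms, and~\eqref{eq:gate} yields
\begin{equation}
\label{eq:variance}
\E\,\bs z(\bs w)=\bar{\bs z}(\bs w),\qquad
\E\|\bs z(\bs w)-\bar{\bs z}(\bs w)\|^2\le\frac{\pi d}{n_1}V(\bs w)\le\frac{V(\bs w)}S.
\end{equation}

\textbf{Calibration sensors:}
The server still has to choose the weights. This requires only inner products, and these can be measured at a cost independent of $d$. Draw $r:=\lceil16\pi\eta^{-2}\ln K\rceil$ further gates. Their values split $\Ball$ into at most $2^r$ \emph{fine cells}. A \emph{grouping} is a partition $A_1,\dots,A_K$ of $\Ball$ into (possibly empty) unions of fine cells.

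\begin{lemma}[Fine cells suffice]
\label{lem:fine}
There is a grouping, depending on $\Pz$ and on these $r$ gates, whose within-group variances $D_k$ satisfy $\E\sum_k\Pz(A_k)D_k\le\risk^*+\eta$.
\end{lemma}

\begin{proof}
Let $\bs c_k^*\in\Ball$ be optimal centroids. The vector
$$\bs y(\bs x):=\sqrt{\tfrac\pi2}\,\frac1r\sum_{l=1}^r(2G_l(\bs x)-1)\bs g_l$$
is constant on each fine cell and has mean $\bs x$. Assign $\bs x$ to the index $\hat k$ of the centroid nearest to $\bs y(\bs x)$. If $k^*$ indexes the centroid nearest to $\bs x$, then
$$\|\bs x-\bs c^*_{\hat k}\|^2-\|\bs x-\bs c^*_{k^*}\|^2\le2\ip{\bs y-\bs x}{\bs c^*_{\hat k}-\bs c^*_{k^*}}.$$
Each term $(2G_l-1)\ip{\bs g_l}{\bs c_k^*}$ has the same absolute value as a centered Gaussian of variance at most $1$. Symmetrization thus gives $\E\exp(t\ip{\bs y-\bs x}{\bs c_k^*})\le\exp(\pi t^2/r)$ for all real $t$. It follows that $\E\max_k\ip{\bs y-\bs x}{\bs c_k^*}\le2\sqrt{\pi\ln K/r}\le\eta/2$, while the term with $\bs c^*_{k^*}$ has mean zero. Integrate over $\bs x$. Replacing each $\bs c_k^*$ by the mean of its group only lowers the cost.
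\end{proof}

\begin{lemma}[Calibration]
\label{lem:calib}
Given $H$ subsets of $\Ball$ and an integer $J$, at most $3H^2J$ one-bit sensors provide estimates in $[-1,1]$ of all the numbers $\Pz(U)$ and $\ip{\bs M(U)}{\bs M(U')}$, whose largest error $\delta$ satisfies $\E\,\delta\le11H/\sqrt J$.
\end{lemma}

\begin{proof}
For $\Pz(U)$, average $J$ messages $\one_U(\bs x)$. For a pair $(U,U')$, let two sensors share $\bs g\sim\cl N(\bs0,\bs I_d)$. The first computes $y:=\one_U(\bs x)\ip{\bs g}{\bs x}$ and sends $\one\{y>\xi\}$, where the dither $\xi$ has density $e^{-|\xi|}/2$. The server forms
$$\hat y:=2e^{|\xi|}\big(\one\{y>\xi\}-\one\{0>\xi\}\big),$$
which satisfies $\E_\xi\hat y=y$ and $\E_\xi\hat y^2\le2e^{|y|}$. The second sensor does the same with $U'$, its own sample and an independent dither. Then $\E\,\hat y\hat y'=\ip{\bs M(U)}{\bs M(U')}$ and $\E(\hat y\hat y')^2\le4\,\E e^{|y|+|y'|}\le8e^2<60$. Average $J$ independent copies and clip to $[-1,1]$. Summing the mean squared errors gives $\E\,\delta^2\le120H^2/J$.
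\end{proof}

We apply this lemma to the fine cells and the tag cells together, with $H:=2^r+SN$ and $J:=\lceil(66H^4/\eta)^2\rceil$. It takes at most $n_0:=3H^2J\le(KNB)^{C}$ sensors, where $C$ depends only on $\eta$.

\textbf{Decoder:}
For a grouping and weight vectors $\bs w_1,\dots,\bs w_K$ with entries in $[-S,S]$, consider the cost
\begin{equation}
\label{eq:cost}
\cl C:=\sum_{k=1}^K\Big[\Pz(A_k)\Big(\|\bar{\bs z}(\bs w_k)\|^2+\frac{V(\bs w_k)}S\Big)-2\ip{\bs M(A_k)}{\bar{\bs z}(\bs w_k)}\Big].
\end{equation}
Once expanded over cells, it depends on $\Pz$ only through the numbers of Lemma~\ref{lem:calib}. Substituting their estimates defines $\widehat{\cl C}$. The server minimizes $\widehat{\cl C}$ over groupings and weights, and outputs $\hat{\bs c}_k:=\bs z(\hat{\bs w}_k)$. All sensors transmit simultaneously, and the decoder never has to evaluate a tag.

\begin{proposition}[CVP implies risk control]
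\label{prop:generic}
If the tag satisfies the $\CVP(B)$ and $n\ge4d\lceil B/\eta\rceil+n_0$, then for every $\Pz$ the scheme above satisfies
$$\E\,\risk(\that)\le\min\Big\{1,\frac{\risk^*}{1-\rho}\Big\}+\frac{18\eta}{1-\rho}.$$
\end{proposition}

\begin{proof}
The expansion of~\eqref{eq:cost} has at most $3H^3$ terms. Each is either a product of two calibrated numbers with a coefficient in $[-1,1]$, or one such number with a coefficient in $[-2,2]$. Hence $\E\sup|\widehat{\cl C}-\cl C|\le6H^3\,\E\,\delta\le\eta$.

Given the seeds $\sigma_j$, the selected grouping and weights are independent of the main sensors. Bound the risk by assigning the whole $k$-th group to $\hat{\bs c}_k$, and use~\eqref{eq:variance}. This gives
\begin{equation}
\label{eq:oracle}
\E\,\risk(\that)\le\E\|\bs x\|^2+\E\min\cl C+2\eta.
\end{equation}
Zero weights show that the right side is at most $1+2\eta$.

Now condition on the fine cells and take the grouping of Lemma~\ref{lem:fine}, with means $\bs c_k$ and variances $D_k\le1$. For any weights,
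\begin{equation}
\label{eq:decomp}
\E\|\bs x\|^2+\cl C=\sum_k\Pz(A_k)\big(D_k+e_k\big),\qquad e_k:=\|\bar{\bs z}(\bs w_k)-\bs c_k\|^2+V(\bs w_k)/S.
\end{equation}
If $\Pz(A_k)<\eta/K$, take $\bs w_k=\bs0$. These groups contribute at most $\eta$ to $\sum_k\Pz(A_k)e_k$.

For any other group, let $T$ be the test of Lemma~\ref{lem:dual}; as a function, it does not depend on the draw of the $\sigma_j$. Its truncation $T':=T\,\one\{|T|\le S\}$ satisfies $\|\bs\mu(T')-\bs\mu(T)\|\le B/S\le\eta$. Give $\bs w_k$ the entries $T'(\sigma_j,\ell)$. Then $\E\,V(\bs w_k)\le B$, and $\bar{\bs z}(\bs w_k)$ is the average of $S$ i.i.d.\ vectors with mean $\bs\mu(T')$ and mean squared norm at most $B$. Therefore
$$\E\,e_k\le(\lambda\sqrt{D_k}+3\eta)^2+2B/S\le\lambda^2D_k+(6\lambda+11)\eta.$$
Combining this with~\eqref{eq:oracle}, \eqref{eq:decomp} and Lemma~\ref{lem:fine},
$$\E\,\risk(\that)\le(1+\lambda^2)(\risk^*+\eta)+(6\lambda+14)\eta.$$
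The claim follows from $2\lambda\le1+\lambda^2=1/(1-\rho)$.
\end{proof}

\section{Proving the CVP}
\label{sec:cvp}

\subsection{Reducing the CVP to individual signals}

The data outside a cone are arbitrary, and could cancel the contribution of the data inside it. We prevent this by using tests whose mean has the sign of $\ip{\bs v}{\bs x}$ at every point.

\begin{lemma}[Signal-level condition]
\label{lem:signal}
Let $a,\gamma,\phi_0>0$. Suppose that every cone admits a test for which $\phi(\bs x):=\ip{\bs v}{\bs x}\,\E_\sigma T[\bs x]$ satisfies
\begin{itemize}
\item[(a)] $\phi\ge0$ on $\Ball$;
\item[(b)] $\E_\sigma T[\bs x]^2\le a\,\phi(\bs x)+\gamma$ on $\Ball$;
\item[(c)] $\phi\ge\phi_0$ on the cone.
\end{itemize}
Then the $\CVP(B)$ holds for every $B\ge1$ such that
$$B\ge\frac{aK}{\eta^2\phi_0}+\frac{\gamma K^2}{\eta^4\phi_0^2}.$$
\end{lemma}

\begin{proof}
If the cone has mass at least $\eta^2/K$, then $\bar\phi:=\int\phi\,\mathrm d\Pz\ge\eta^2\phi_0/K$. The test $T/\bar\phi$ satisfies $\ip{\bs v}{\bs\mu(T/\bar\phi)}=1$ and $\|T/\bar\phi\|^2\le a/\bar\phi+\gamma/\bar\phi^2$.
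\end{proof}

Condition (b) will follow from an elementary fact. Let $0\le p_\pm\le\gamma_0e^{\pm y}$, and suppose that $\Delta:=p_+-p_-$ satisfies $y\Delta\ge0$. Then
\begin{equation}
\label{eq:selfbound}
p_++p_-\le y\Delta+5\gamma_0.
\end{equation}
Indeed, $p_++p_-=|\Delta|+2\min(p_+,p_-)\le|\Delta|+2\gamma_0$. Moreover, $|\Delta|\le e\gamma_0$ if $|y|\le1$, and $|\Delta|\le y\Delta$ otherwise.

Both tags below act on $t\bs x$, where the scale $t$ is part of the seed. Given a cone, we write $\bs z:=t(\bs x-\bs o)$, $z_1:=\ip{\bs v}{\bs z}=t\ip{\bs v}{\bs x}$ and $\bs z_\perp:=\bs z-z_1\bs v$. Suppose that $t$ is uniform on $[0,\alpha/\eta]$ and that $\bs x$ is in the cone. Then $\|\bs z\|\le z_1/\sqrt\rho$. Since $\eta\le\ip{\bs v}{\bs x}\le1$, we also have
\begin{equation}
\label{eq:scale}
\Prob\big(z_1\in[\alpha-\delta,\alpha]\big)\ge\eta\delta/\alpha\qquad(0\le\delta\le\alpha).
\end{equation}

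\subsection{Tags made of random periodic features}

Let $f:\R\to\{\pm1\}$ be any $2\pi$-periodic function with $F_1\neq0$, for instance the square wave used in ACL. Draw $\bs\omega_l\sim\cl N(\bs0,\bs I_d)$, uniform dithers $\xi_l$, and $t$ uniform on $[0,\sqrt\rho/\eta]$. The \emph{periodic tag} is the word $(f(t\bs\omega_l^\top\bs x+\xi_l))_{l=1}^m$, encoded as a nonzero integer on $b=m+1$ bits.

\begin{proposition}[CVP for periodic tags]
\label{prop:periodic}
For $m=\lceil18|F_1|^{-4}\rho^{-1}\ln(2K)\rceil$, the periodic tag satisfies the $\CVP(B)$ with $B\lesssim mK$.
\end{proposition}

\begin{proof}
Append independent uniform signs $\varepsilon_l$ to the seed, and condition on $t$. The variables
$$Y_l:=\varepsilon_l\,f(t\bs\omega_l^\top\bs x+\xi_l)\,f\big(\bs\omega_l^\top(t\bs o+\varepsilon_l\bs v)+\xi_l\big)\in\{\pm1\}$$
are i.i.d.\ functions of the seed and the tag. Since $\E_\xi f(y+\xi)f(y'+\xi)=\sum_k|F_k|^2e^{\mathrm ik(y-y')}$, their mean is
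$$\kappa=\frac12\sum_k|F_k|^2\big(e^{-k^2\|\bs z-\bs v\|^2/2}-e^{-k^2\|\bs z+\bs v\|^2/2}\big)=\sum_k|F_k|^2e^{-k^2(1+\|\bs z\|^2)/2}\sinh(k^2z_1).$$
So $\kappa$ has the sign of $z_1$. We also have $|\kappa|\le2|z_1|$. This is trivial for $|z_1|\ge1/2$. Otherwise it holds because $\sum_k|F_k|^2=1$ and each map $y\mapsto e^{-k^2y^2/2}$ is $2$-Lipschitz on $[1/2,\infty)$.

Let $\bar Y$ be the average of the $Y_l$. Set $h:=|F_1|^2\sqrt\rho/3$, $\gamma_0:=e^{-mh^2/2}\le1/(2K)$, and
$$T:=\one\{\bar Y\ge h\}-\one\{\bar Y\le-h\},\qquad p_\pm:=\Prob(\pm\bar Y\ge h).$$
By monotonicity of binomial tails, $\Delta:=p_+-p_-$ has the sign of $\kappa$, which proves (a). Hoeffding's lemma gives $p_\pm\le\gamma_0e^{\pm mh\kappa}$. By~\eqref{eq:selfbound}, $\E\,T^2\le2mz_1\Delta+5\gamma_0$. Averaging over $t$ gives (b), with $a=2m/\eta$ and $\gamma=5\gamma_0$.

Let $\bs x$ be in the cone. By~\eqref{eq:scale}, $z_1\in[\frac e3\sqrt\rho,\sqrt\rho]$ with probability at least $\eta/11$. Then $\|\bs z\|\le1$, and the terms $k=\pm1$ give $\kappa\ge\frac2e|F_1|^2z_1\ge2h$. Hoeffding's inequality yields $\Delta\ge1-2\gamma_0\ge1/2$. So (c) holds with $\phi_0=\eta^2/22$, and Lemma~\ref{lem:signal} applies.
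\end{proof}

\subsection{An optimal tag}

Let $(\bs y_j,u_j)_j$ be a Poisson process on $\R^d\times\R_+$ with Lebesgue intensity. Give its points independent labels $\ell_j$, uniform on $\{0,\dots,N-1\}$. The \emph{Poisson tag} at scale $t$ is the label of a winning point,
$$\tau(\bs x):=\ell_{j^*},\qquad j^*:=\arg\min_j\ u_j/\varphi(\bs y_j-t\bs x).$$
As with a dithered periodic quantizer, its law is translation invariant and distant cells reuse the same words.

By the mapping theorem~\cite{kingman}, the points $(\bs y_j-t\bs x,\,u_j/\varphi(\bs y_j-t\bs x))$ form a Poisson process with intensity $\varphi(\bs y)\,\mathrm d\bs y\,\mathrm du$. The winner therefore exists and is unique almost surely, and
\begin{equation}
\label{eq:winner}
\bs y_{j^*}=t\bs x+\bs Z,\qquad u_{j^*}=W\varphi(\bs Z),
\end{equation}
where $\bs Z\sim\cl N(\bs0,\bs I_d)$ and $W$ is an independent standard exponential variable.

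\begin{proposition}[CVP for the Poisson tag]
\label{prop:poisson}
Let $\alpha_1:=\sqrt{2\rho\ln N}$ and let $t$ be uniform on $[0,\alpha_1/\eta]$. The Poisson tag satisfies the $\CVP(B)$ with $B\lesssim b^4\,\Gamma_\rho(K,b)$.
\end{proposition}

\begin{proof}
Let $s$ attain the maximum in~\eqref{eq:Gamma}. Write $\chi$ and $\chi'$ for $\chi_\rho(s)$ and $\chi_\rho'(s)$, and put $\Lambda:=s\chi'-\chi$. Define
$$\alpha_2:=\sqrt{2(1-\rho)\ln N},\qquad
\zeta_1:=\frac{(1-\rho)s}{1+\rho s}\,\alpha_1,\qquad
\zeta_2:=\frac{\rho s}{1+\rho s}\,\alpha_2,\qquad h:=\alpha_1+\zeta_1.$$
Then $\zeta_1\le\alpha_1$, $\zeta_2\le\alpha_2/2$ and $\zeta_1\alpha_1=\zeta_2\alpha_2$. By the identities in the Appendix,
\begin{equation}
\label{eq:identities}
e^{-(\zeta_1^2+\zeta_2^2)/2}=N^{-\Lambda},\qquad\gamma_0:=e^{-h^2/2}=N^{-\Lambda-\chi'}.
\end{equation}

\emph{The test.} Condition on $t$ and measure the positions $\bs y_j$ from $t\bs o$, so that the winner is at $\bs z+\bs Z$. With $y_1:=\ip{\bs v}{\bs y}$, consider the mirror-image regions
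$$\cl S_\pm:=\{(\bs y,u):\ u\le N\varphi(\bs y),\ \pm y_1\ge h\}.$$
They have the same measure, which is at most $N\gamma_0/2$. Let $\psi_j=\pm1$ if the $j$-th point is in $\cl S_\pm$, and $\psi_j=0$ otherwise. For $\ell\ne0$, set
$$T(\sigma,\ell):=\sum_{j:\ \ell_j=\ell}\psi_j.$$
Let $p_\pm$ be the probability that the winner is in $\cl S_\pm$, and let $\Delta:=p_+-p_-$.

Given the points and a nonzero value of $\ell_{j^*}$, the variable $T[\bs x]$ has mean $(1-\frac1N)\psi_{j^*}+\frac1N\sum_j\psi_j$ and variance at most $\frac1N\sum_j\psi_j^2$. The sum $\sum_j\psi_j$ is the difference of two i.i.d.\ Poisson variables. It has mean zero and variance $\E\sum_j\psi_j^2\le N\gamma_0$. As $N\ge2$, we get
\begin{equation}
\label{eq:moments}
\E\,T[\bs x]=(1-\tfrac1N)^2\Delta,\qquad\E\,T[\bs x]^2\le2(p_++p_-)+2\gamma_0.
\end{equation}

\emph{Conditions (a) and (b).} By~\eqref{eq:winner}, the winner has density $\exp(-u/\varphi(\bs y-\bs z))$. Changing the sign of $y_1$ maps $\cl S_+$ onto $\cl S_-$ and multiplies $\varphi(\bs y-\bs z)$ by $e^{-2y_1z_1}$. Hence, with $(\bs y,u)$ denoting the winner,
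\begin{equation}
\label{eq:reflect}
\Delta=\E\Big[\one_{\cl S_+}(\bs y,u)\Big(1-\exp\big(-W(e^{2y_1z_1}-1)\big)\Big)\Big].
\end{equation}
This has the sign of $z_1$, which proves (a). The Chernoff bound gives $p_\pm\le\Prob(\pm y_1\ge h)\le\gamma_0e^{\pm hz_1}$. By~\eqref{eq:selfbound} and~\eqref{eq:moments}, $\E\,T[\bs x]^2\le2hz_1\Delta+12\gamma_0$. Averaging over $t$ gives (b), with $a=8h\alpha_1/\eta\lesssim b$ and $\gamma=12\gamma_0$.

\emph{Condition (c).} Let $\delta:=\alpha_1/(2+2\alpha_1^2)$. Then $\delta\le\min(\alpha_1/2,1/4)$, $\alpha_1\delta\le1/2$ and $\delta\gtrsim b^{-1/2}$. Take $\bs x$ in the cone. By~\eqref{eq:scale}, $z_1\in[\alpha_1-\delta,\alpha_1]$ with probability $\gtrsim1/b$. Fix such a scale, and note that then $\|\bs z_\perp\|\le\alpha_2$.

Let $Z_1$ and $Z_2$ be the components of $\bs Z$ along $\bs v$ and $\bs z_\perp$. If $\bs z_\perp=\bs0$, let $Z_2$ be an independent standard Gaussian. Consider the event
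$$Z_1\in[\zeta_1+\delta,\zeta_1+2\delta],\qquad Z_2\le-\zeta_2,\qquad W\in[e^{-2},e^{-1}].$$
Since $\zeta_1\delta\le1/2$, its probability is
$$\gtrsim\ \delta e^{-\zeta_1^2/2}\cdot\frac{e^{-\zeta_2^2/2}}{1+\zeta_2}\ \gtrsim\ b^{-1}N^{-\Lambda}.$$
On this event $y_1=z_1+Z_1\ge h$. The convex function $y\mapsto y^2/2-\zeta_2y$ is largest on $[0,\alpha_2]$ at $\alpha_2$, because $\zeta_2\le\alpha_2/2$. Consequently
\begin{align*}
\ln\frac u{\varphi(\bs y)}&=\ln W+\Big(\frac{z_1^2}2+Z_1z_1\Big)+\Big(\frac{\|\bs z_\perp\|^2}2+Z_2\|\bs z_\perp\|\Big)\\
&\le-1+\Big(\frac{\alpha_1^2}2+\zeta_1\alpha_1+1\Big)+\Big(\frac{\alpha_2^2}2-\zeta_2\alpha_2\Big)=\ln N.
\end{align*}
The winner is thus in $\cl S_+$. Moreover $2y_1z_1\ge\alpha_1^2\ge\rho$, so the integrand in~\eqref{eq:reflect} is at least $1-\exp(-e^{-2}\rho)$. It is nonnegative outside the event, whence $\Delta\gtrsim b^{-1}N^{-\Lambda}$. Averaging over $t$ gives (c) with $\phi_0\gtrsim b^{-2}N^{-\Lambda}$.

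\emph{Conclusion.} Let $X:=KN^{-\chi'}$. Lemma~\ref{lem:signal} and~\eqref{eq:identities} give the $\CVP(B)$ with
$$B\lesssim b^4KN^{\Lambda}(1+X).$$
Now $\ln X$ is the derivative at $s$ of the logarithm of the function maximized in~\eqref{eq:Gamma}. So $X\le1$ if $s=0$, $X\ge1$ if $s=1$, and $X=1$ otherwise. In all three cases $1+X\le2X^s$. Finally, $KN^\Lambda X^s=K^{1+s}N^{-\chi}=\Gamma_\rho(K,b)$.
\end{proof}

\subsection{Guarantees for $b$-bit contributions}

\begin{theorem}[Achievability]
\label{thm:upper}
For all $\rho,\epsilon\in(0,1)$ there is a constant $C$ with the following property. For all $K\ge2$, $b\ge1$ and $d\ge1$, if
$$n\ge C\,d\,\Gamma_\rho(K,b)\ln^4K+K^C,$$
then some $b$-bit scheme satisfies, for every $\Pz$ on $\Ball$,
$$\E\,\risk(\that)\le\min\Big\{1,\frac{\risk^*}{1-\rho}\Big\}+\epsilon\le\risk^*+\rho+\epsilon.$$
The periodic tags of Prop.~\ref{prop:periodic} give the same guarantee with $b=m+1$ and $n\ge C\,dK\ln K+K^C$, where $C$ now also depends on $|F_1|$.
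\end{theorem}

\begin{proof}
Since $\chi_\rho(s)\ge\rho s$, we have $\Gamma_\rho(K,b)=K$ for all $b\ge b_0:=\lceil\rho^{-1}\log_2K\rceil$. By leaving bits unused, we may assume $b\le b_0$. Take $\eta:=\epsilon(1-\rho)/18$, and combine Prop.~\ref{prop:generic}, Prop.~\ref{prop:poisson} and~\eqref{eq:both}. Here $b\lesssim\ln K$, $N\le2K^{1/\rho}$ and $\Gamma_\rho\le K^2$, so $n_0$ is at most a fixed power of $K$. The second claim follows in the same way from Prop.~\ref{prop:periodic}.
\end{proof}

\section{Optimality of the trade-off}
\label{sec:lower}

The hard distributions are balanced mixtures with a small uniform background. For $\bs u\in\{\pm1\}^d$, let $\cl Q_{\bs u}$ be the law on the cube $\{\pm d^{-1/2}\}^d$ with independent coordinates and mean $\sqrt{\rho/d}\,\bs u$. Let $\cl U$ be the uniform law on this cube. We draw $\bs u_1,\dots,\bs u_K$ independently and uniformly, and set
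\begin{equation}
\label{eq:hard}
\Pz:=\eta\,\cl U+\frac{1-\eta}K\sum_{k=1}^K\cl Q_{\bs u_k}.
\end{equation}
The centroids $\sqrt{\rho/d}\,\bs u_k$ have risk at most $1-\rho$ on each $\cl Q_{\bs u_k}$ and at most $1+\rho$ on $\cl U$. Hence $\risk^*\le1-\rho+2\eta$ for every draw.

We use the Bonami--Beckner hypercontractive inequality~\cite{odonnell}. For a subset $A$ of the cube, a uniform $\bs u$ and $s\ge0$, it states that
\begin{equation}
\label{eq:hyper}
\E_{\bs u}\,\cl Q_{\bs u}(A)^{1+s}\le\cl U(A)^{(1+s)/(1+\rho s)}.
\end{equation}

\begin{lemma}[Information in one contribution]
\label{lem:info}
Let $\bs x$ be drawn from~\eqref{eq:hard}, and let $Q$ take at most $N$ values. For each $k$, with $\bs u_{-k}$ denoting the other $K-1$ vectors,
$$I\big(\bs u_k;Q(\bs x)\,\big|\,\bs u_{-k}\big)\le\frac{2b}{\eta\,\Gamma_\rho(K,b)}.$$
\end{lemma}

\begin{proof}
Fix $\bs u_{-k}$ and $s\in(0,1]$. Let $p_\ell:=\cl U(Q=\ell)$, and discard the values with $p_\ell=0$, which never occur. Given $\bs u_k$, the message $\ell$ has probability $a_\ell+Y_\ell$, where $Y_\ell:=\frac{1-\eta}K\cl Q_{\bs u_k}(Q=\ell)$ and $a_\ell\ge\eta p_\ell$ does not depend on $\bs u_k$.

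The mutual information equals $\sum_\ell\mathrm{Ent}(a_\ell+Y_\ell)$, where
$$\mathrm{Ent}(X):=\E\,X\ln\frac X{\E X}=\min_{c>0}\E\Big[X\ln\frac Xc-X+c\Big].$$
Take $c=a_\ell$, and use first $\ln(1+y)\le y$ and then $\ln(1+y)\le y^s/s$. Together with~\eqref{eq:hyper}, this gives
$$\mathrm{Ent}(a_\ell+Y_\ell)\le\E\,Y_\ell\ln\Big(1+\frac{Y_\ell}{a_\ell}\Big)\le\frac{\E\,Y_\ell^{1+s}}{s\,a_\ell^s}\le\frac{p_\ell^{1-\chi_\rho(s)}}{s\eta K^{1+s}},$$
since $\frac{1+s}{1+\rho s}-s=1-\chi_\rho(s)$. As $\chi_\rho(s)\le s\le1$, concavity gives $\sum_\ell p_\ell^{1-\chi_\rho(s)}\le N^{\chi_\rho(s)}$. The information is thus at most $N^{\chi_\rho(s)}/(s\eta K^{1+s})$.

Let $s^*$ attain the maximum in~\eqref{eq:Gamma}. If $s^*\ge1/b$, take $s=s^*$. Otherwise take $s=1/b$, for which $N^{\chi_\rho(s)}\le2$ and $K^{1+s}\ge\Gamma_\rho(K,b)$.
\end{proof}

\begin{theorem}[Converse]
\label{thm:lower}
Let $\rho,\epsilon\in(0,1)$ and $d\ge16\epsilon^{-2}\ln K$. If
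$$n\le\frac{\epsilon^3}{64\,b}\,d\,\Gamma_\rho(K,b),$$
then for every $b$-bit scheme there is a distribution $\Pz$ on $\Ball$ with
$$\risk^*\le1-\rho+\epsilon\qquad\text{and}\qquad\E\,\risk(\that)\ge1-\epsilon.$$
\end{theorem}

\begin{proof}
Draw $\Pz$ as in~\eqref{eq:hard} with $\eta=\epsilon/2$. We may assume that the output centroids lie in $\Ball$. The vector $\bs u_k$ is independent of the seed and of $\bs u_{-k}$. The messages are independent given the seed and all the $\bs u_j$. By data processing and Lemma~\ref{lem:info},
$$I(\bs u_k;\that)\le\sum_{i=1}^nI\big(\bs u_k;Q_i(\bs x_i)\,\big|\,\bs u_{-k},\text{seed}\big)\le\frac{4nb}{\epsilon\,\Gamma_\rho(K,b)}\le\frac{\epsilon^2d}{16}.$$
Let $\bs x$ be a fresh sample from one fixed component of~\eqref{eq:hard}. Its marginal law is $\cl U$, and $I(\bs x;\that)\le\epsilon^2d/16$.

For fixed $\bs c_1,\dots,\bs c_K\in\Ball$ and $t>0$, we have $\E_{\cl U}\exp(t\max_j\ip{\bs x}{\bs c_j})\le Ke^{t^2/(2d)}$. The Donsker--Varadhan inequality, optimized over $t$, then gives
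$$\E\max_j\ip{\bs x}{\hat{\bs c}_j}\le\sqrt{2\big(I(\bs x;\that)+\ln K\big)/d}\le\epsilon/2.$$
Since $\|\bs x\|=1$, every point $\bs c$ in the convex hull of the output satisfies
\begin{equation}
\label{eq:hull}
\|\bs x-\bs c\|^2\ge1-2\max_j\ip{\bs x}{\hat{\bs c}_j}.
\end{equation}
The expected risk, averaged over the $\bs u_j$, is therefore at least $1-\epsilon$. Some draw of the $\bs u_j$ does at least as badly.
\end{proof}

To compare the two theorems, write $\Gamma_\rho(K,\beta\log_2K)=K^{\nu_\rho(\beta)}$. The Appendix shows that
\begin{equation}
\label{eq:nu}
\nu_\rho(\beta)=
\begin{cases}
2-\dfrac{2\rho\beta}{1+\rho},&0\le\beta\le\dfrac{(1+\rho)^2}{\rho(3+\rho)},\\[3mm]
\dfrac1\rho\Big(\sqrt\beta-\sqrt{(1-\rho)(\beta-1)}\Big)^2,&\dfrac{(1+\rho)^2}{\rho(3+\rho)}\le\beta\le\dfrac1\rho,\\[3mm]
1,&\beta\ge1/\rho.
\end{cases}
\end{equation}

\begin{corollary}[Exact trade-off]
\label{cor:main}
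Let $K\to\infty$ with
$$\frac{\ln d}{\ln K}\to\infty,\qquad\frac b{\log_2K}\to\beta\in(0,\infty),\qquad\frac{\ln(n/d)}{\ln K}\to\nu\ge1,\qquad\frac n{dK\ln^4K}\to\infty.$$
Let $\rho^*:=\inf\{\rho\in(0,1):\nu_\rho(\beta)\le\nu\}$, with $\rho^*:=1$ if this set is empty. Then
$$\cl E(n,b,K,d)\to\rho^*.$$
Moreover, the infimum of the factors $\alpha$ for which $\E\,\risk(\that)\le\alpha\risk^*+o(1)$ is achievable uniformly in $\Pz$ equals $1/(1-\rho^*)$. For $\nu=1$ we have $\rho^*=\min(1,1/\beta)$.
\end{corollary}

\begin{proof}
We have $\Gamma_\rho(K,b)=K^{\nu_\rho(\beta)+o(1)}$, and $\nu_\rho(\beta)=1$ exactly when $\rho\beta\ge1$. If $0<\rho<\rho^*$, then $\nu_\rho(\beta)>\nu$. For each $\epsilon$, Thm.~\ref{thm:lower} thus applies eventually. It gives $\cl E\ge\rho-2\epsilon$, and it forces $\alpha\ge(1-\epsilon)/(1-\rho+\epsilon)$.

Now let $\rho^*<\rho<1$. If $\nu=1$, then $\rho\beta>1$ and eventually $\Gamma_\rho(K,b)=K$. If $\nu>1$, then $\nu_\rho(\beta)<\nu$, because $\nu_\rho(\beta)$ is strictly decreasing in $\rho$ as long as it exceeds $1$. In both cases Thm.~\ref{thm:upper} applies eventually for each $\epsilon$, since $d$ outgrows $K^C$. Let $\epsilon\to0$ and $\rho\to\rho^*$.
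\end{proof}

The case $\nu=1$ is the law~\eqref{eq:law}. The two theorems also cover $b=o(\log K)$, and in particular one-bit sensors. There $\Gamma_\rho=K^{2-o(1)}$ for every $\rho$, so the minimax excess risk tends to $1$ for $\nu<2$ and to $0$ for $\nu>2$.

\emph{Remark:} Consider Gaussian mixture modeling with equal weights and known covariances $\varsigma^2\bs I_d$. Up to an additive constant, $2\varsigma^2$ times the negative log-likelihood differs from the k-means loss by at most $2\varsigma^2\ln K$. The rescaled excess risk of this task therefore has the same limit $\rho^*$ whenever $\varsigma^2\ln K\to0$.

\section{A guarantee in every dimension}
\label{sec:anydim}

When $b$ exceeds $\log_2K$ by a constant factor, the calibration sensors can be avoided altogether. Besides $\risk$, we consider the relaxed risk
$$\risk_{\rm conv}(\bs\theta):=\E_{\bs x\sim\Pz}\,\mathrm{dist}\big(\bs x,\mathrm{conv}\{\bs c_1,\dots,\bs c_K\}\big)^2,$$
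which we still compare with the k-means optimum $\risk^*$.

\begin{theorem}
\label{thm:anydim}
For all $\beta>1$ and $\epsilon>0$ there is a constant $C$ with the following property. For all $K\ge2$ and $d\ge1$, if $b\ge\beta\log_2K+C$ and $n\ge CKd$, then some $b$-bit scheme with centroids in $\Ball$ satisfies, for every $\Pz$ on $\Ball$,
$$\E\,\risk(\that)\le\frac{\sqrt\beta+1}{\sqrt\beta-1}\,\risk^*+\epsilon,\qquad
\E\,\risk_{\rm conv}(\that)\le\frac\beta{\beta-1}\,\risk^*+\epsilon.$$
\end{theorem}

\begin{proof}
Call the two factors $\kappa_1$ and $\kappa_2$, and put $a:=(\beta-1)^{-1/2}$. Then $\sqrt{\kappa_1}$ is the positive root of $y^2-2ay=1$, and $\kappa_2=1+a^2$. Fix $\eta\in(0,1/4)$ and let $w:=\ln(\eta N/K)$. For $C$ large enough, $w\ge(\beta-1)\ln(K/\eta)$, and $w$ exceeds any prescribed function of $\eta$ and $\beta$.

Each sensor has its own labeled Poisson process and its own radius $R$, with $R^2$ uniform on $(0,4]$. It sends its Poisson tag at scale $t:=\sqrt{2w}/R$. We say that the message \emph{accepts} $\bs\theta\in\Ball^K$ if some point $j$ carrying the transmitted label satisfies
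\begin{equation}
\label{eq:accept}
u_j\le e^w\varphi(\bs y_j-t\bs c_k)\quad\text{for some }k.
\end{equation}
The server picks $K$ centroids in an $\eta$-net of $\Ball$ of size at most $(3/\eta)^d$, so as to minimize the number of rejections.

Fix $\bs x$, $R$ and $\bs\theta$, and let $\bs\delta_k:=(\bs x-\bs c_k)/R$. The expected number of points satisfying~\eqref{eq:accept} is at most $Ke^w=\eta N$. So a point other than the winner causes acceptance with probability at most $\eta$. By~\eqref{eq:winner}, the winner satisfies~\eqref{eq:accept} exactly when
\begin{equation}
\label{eq:winneraccept}
\|\bs\delta_k\|^2+\sqrt{2/w}\,\ip{\bs Z}{\bs\delta_k}+\frac{\ln W}w\le1\quad\text{for some }k.
\end{equation}
For any $K$ fixed vectors $\bs e_k$, a union bound shows that, with probability at least $1-Ke^{-a^2w}\ge1-\eta$,
\begin{equation}
\label{eq:union}
\sqrt{2/w}\,\ip{\bs Z}{\bs e_k}\ge-2a\|\bs e_k\|\quad\text{for all }k.
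\end{equation}
For $w$ large in terms of $\eta$ and $\beta$, we obtain three facts.
\begin{itemize}
\item If $\|\bs\delta_k\|^2\le1-\eta$ for some $k$, then~\eqref{eq:winneraccept} holds with probability at least $1-\eta$.
\item Suppose that $\|\bs\delta_k\|^2\ge\kappa_1+\eta$ for all $k$. Under~\eqref{eq:union} with $\bs e_k=\bs\delta_k$, the first two terms of~\eqref{eq:winneraccept} sum to more than $1$, by a margin depending only on $\eta$ and $\beta$. So~\eqref{eq:winneraccept} has probability at most $2\eta$.
\item Let $\bs\delta$ be the point of least norm in the convex hull of the $\bs\delta_k$, so that $\|\bs\delta_k\|^2\ge\|\bs\delta\|^2+\|\bs\delta_k-\bs\delta\|^2$. Under~\eqref{eq:union} with $\bs e_k=\bs\delta_k-\bs\delta$, the left side of~\eqref{eq:winneraccept} is at least
$$\|\bs\delta\|^2-a^2+\sqrt{2/w}\,\ip{\bs Z}{\bs\delta}+\frac{\ln W}w.$$
If $\|\bs\delta\|^2\ge\kappa_2+\eta$, the last two terms sum to more than $-\eta\|\bs\delta\|^2/(\kappa_2+\eta)$ with probability at least $1-\eta$, and the total then exceeds $1$. So~\eqref{eq:winneraccept} again has probability at most $2\eta$.
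\end{itemize}
Let $L(\bs\theta)$ be four times the probability that a message rejects $\bs\theta$. All squared distances are at most $4$, so integrating over $R^2$ and $\bs x$ gives
$$(1-3\eta)\max\Big\{\frac{\risk(\bs\theta)}{\kappa_1+\eta},\frac{\risk_{\rm conv}(\bs\theta)}{\kappa_2+\eta}\Big\}\le L(\bs\theta)\le\frac{\risk(\bs\theta)}{1-\eta}+4\eta.$$
There are at most $(3/\eta)^{Kd}$ candidates. By Hoeffding's maximal inequality, the largest deviation of the empirical version of $L$ has mean at most $\eta$ when $n\ge CKd$. One candidate has risk at most $\risk^*+4\eta$. Hence $\E\,L(\that)\le(\risk^*+4\eta)/(1-\eta)+6\eta$. As $\risk^*\le1$, a small enough $\eta$ gives both claims.
\end{proof}

By~\eqref{eq:hull}, Thm.~\ref{thm:lower} also holds for $\risk_{\rm conv}$ when the centroids lie in $\Ball$. As $K\to\infty$ with $b\sim\beta\log_2K$ and $n=K^{1+o(1)}d$, the factor $\beta/(\beta-1)$ is thus optimal for the relaxed risk as soon as $d/\ln K\to\infty$. For the k-means risk in that range, our upper and lower bounds differ by the factor $(1+\beta^{-1/2})^2<4$. The Gaussian tail computation behind $\kappa_1$ is the one that governs data-independent near neighbor search~\cite{alrw}.

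\section{Conclusion}
\label{sec:conclusion}

We determined how the k-means risk depends on the number and the length of quantized contributions in high dimension, for arbitrary bounded data and among all non-interactive schemes. The relevant length is of order $\log K$, whatever the dimension. An additive sketch attains the optimal trade-off, and the periodic features of ACL attain the law~\eqref{eq:law} up to a constant factor in $b$ once their bits are read jointly.

The results have several limits. The exponent in the term $K^C$ of Thm.~\ref{thm:upper} is large, and we do not know its best value. In particular, the exact factor for the k-means risk remains open when $d$ is at most a small power of $K$. We kept the tolerance $\epsilon$ fixed, and did not optimize the dependence on it or the memory of the server. The sensors share randomness with the server. Finally, our decoders solve their minimization problems exactly and we make no claim on their running time, so turning these schemes into practical ones is left for future work.

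\appendix[The exponent function]

Differentiating~\eqref{eq:Gamma} gives
$$\chi_\rho'(s)=1-\frac{1-\rho}{(1+\rho s)^2}=\frac{\rho(1+2s+\rho s^2)}{(1+\rho s)^2}.$$
It follows that
$$\Lambda=s\chi_\rho'(s)-\chi_\rho(s)=\frac{\rho(1-\rho)s^2}{(1+\rho s)^2},\qquad\Lambda+\chi_\rho'(s)=\frac{\rho(1+s)^2}{(1+\rho s)^2}.$$
In the proof of Prop.~\ref{prop:poisson} we have $h=\alpha_1(1+s)/(1+\rho s)$. Hence $(\zeta_1^2+\zeta_2^2)/2=\Lambda\ln N$ and $h^2/2=(\Lambda+\chi')\ln N$, which is~\eqref{eq:identities}.

Since $\chi_\rho'$ is increasing, the function $s\mapsto1+s-\beta\chi_\rho(s)$ is concave. Its maximum $\nu_\rho(\beta)$ on $[0,1]$ is at $s=0$ exactly when $\beta\rho\ge1$, and at $s=1$ exactly when $\beta\rho(3+\rho)\le(1+\rho)^2$. In terms of $y:=1+\rho s$, the function equals
$$\frac1\rho\Big[\beta+(1-\rho)(\beta-1)-(\beta-1)y-\frac{\beta(1-\rho)}y\Big].$$
In the remaining range, the maximum is at $y^2=\beta(1-\rho)/(\beta-1)$. These three cases give~\eqref{eq:nu}. Finally, $\chi_\rho(s)$ is strictly increasing in $\rho$ for $s>0$. For $\beta>0$, the exponent $\nu_\rho(\beta)$ is therefore strictly decreasing in $\rho$ as long as it exceeds $1$.

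\end{document}
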